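# The Action at the Goal: What Contrastive Samples Reveal About Temporal Distances

Claude

*Autonomous unpublished manuscript*

## Abstract

Contrastive methods for goal-reaching learn from a state, an action, and a goal drawn from the discounted future of the same trajectory. The action taken at that goal is discarded. This looks harmless, because the successor distance of Myers et al. (2024) between distinct states does not depend on it. We ask whether it is needed to *learn* that distance from non-Markovian data, such as a mixture of policies. We show that, with the goal action, contrastive samples determine the dynamics and the optimal distance exactly. Without it, they determine the distance only up to a factor $(1+o(1))H\log H$, where $H=1/(1-\gamma)$, and this factor is attainable even in stochastic environments. For control, the two kinds of environment separate. With data coverage $\rho$, the best achievable worst-case slowdown relative to optimal goal-reaching is $\Theta(H\log(1/\rho))$ under deterministic dynamics and $\Theta(1/\rho)$ under stochastic dynamics. The lower bounds hold for every loss and architecture, with unlimited data.

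## 1 Introduction

A shortest-path algorithm starts from a list of edges. A contrastive learner never sees such a list. It sees that an action was taken in one state and that, after an unrecorded delay, the agent was in another. Myers et al. (2024) show how to turn these samples into a temporal distance that obeys the triangle inequality. Their method, contrastive metric distillation (CMD), uses that inequality to join pieces of different trajectories, a capability known as stitching.

Their analysis of what the critic learns concerns a single Markovian policy. Stitching matters in a different regime, where the data mix several behaviors and no one trajectory connects the start to the goal. In that regime, the action $a'$ taken at a future state is correlated with the past even after conditioning on that state. Myers et al. note this leak in their appendix on action invariance and remove it by resampling $a'$. The step is well motivated, since they prove that the optimal distance between distinct states does not depend on $a'$.

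Our question is whether anything is lost. *Do contrastive samples determine the successor distance, and does the answer depend on keeping the action at the goal?*

Our main contribution is the answer summarized in Table 1. With the goal action, one matrix inversion recovers the dynamics from arbitrary stationary behavior. Without it, different environments can produce identical samples, and we determine how different they can be. For example, at $\gamma=0.99$ the best guarantee for estimating distances in deterministic environments is a factor of exactly $459$. In stochastic environments, no method improves by more than a constant on the worst-case travel time of behavioral cloning that ignores the goal.

| | Goal action kept | Discarded, deterministic dynamics | Discarded, stochastic dynamics |
|---|---|---|---|
| Distortion of the successor distance | $1$ | $\lceil \log H/\log(1/\gamma)\rceil$ | $(1+o(1))H\log H$ |
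| Expected travel time over the optimum | $1$ | $\Theta(H\log(1/\rho))$ | $\Theta(1/\rho)$ |

*Table 1: Best achievable worst-case guarantees. Every state-action pair has frequency at least $\rho$ in the data. The second row is stated for $H\ge20$ and $\rho\le H^{-9}$.*

## 2 Related Work

Our results connect work on temporal distances, on stitching, and on recovering dynamics from long-horizon predictions.

### 2.1 Temporal distances

Contrastive RL estimates discounted occupancies of the behavior policy (Eysenbach et al., 2022), and CMD converts them into a quasimetric. Optimal distances have been obtained by also using one-step transitions, first for deterministic dynamics (Wang et al., 2023) and then for stochastic dynamics (Myers et al., 2025). The latter work adds a one-step backup to the contrastive objective and proves convergence to the optimal successor distance. We show that some additional information is necessary on non-Markovian data, and that the goal action is enough.

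### 2.2 Stitching without one-step backups

Goal-conditioned behavioral cloning has guarantees under deterministic dynamics and a behavior policy with full support (Ghosh et al., 2021). Outcome-conditioned imitation can fail to stitch (Brandfonbrener et al., 2022; Ghugare et al., 2024) and can mistake luck for skill (Paster et al., 2022). Those negative results concern particular algorithms. They leave room for data augmentation (Ghugare et al., 2024), quasimetric architectures, or larger networks (Bortkiewicz et al., 2025) to close the gap. Our lower bounds concern the samples, so they apply to any method trained on them.

### 2.3 Recovering dynamics

The successor representation of a Markovian policy (Dayan, 1993) determines its transition kernel by inversion; see Wiltzer et al. (2024, Appendix F). Batra (2026) studies what optimal actions reveal about the kernel. Non-Markovian behavior has the same one-time occupancy as some Markovian policy (Laroche et al., 2022), but not the same law of state-goal pairs (Ghugare et al., 2024), so the usual inversion argument does not apply. Our extension combines two familiar ideas: the telescoping identity behind the performance difference lemma (Kakade & Langford, 2002), and the positivity argument used to analyze TD($\lambda$) (Tsitsiklis & Van Roy, 1997).

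## 3 Distances from contrastive samples

In this section, we define the two kinds of contrastive sample and determine what each reveals about the successor distance. Section 4 turns to policies.

### 3.1 Preliminaries

Consider a controlled Markov process with finite state set $S$, finite action sets $A(s)$, and dynamics $P(w\mid x)$. Here $x=(s,a)$ ranges over the set $X$ of state-action pairs. Fix $\gamma\in(0,1)$ and write
$$H=\frac1{1-\gamma},\qquad \tau=\log\frac1\gamma .$$
Let $T_g$ be the first time $t\ge0$ at which $s_t=g$. Define
$$V(s,g)=\max_\pi \mathbb E^\pi_s[\gamma^{T_g}],\qquad d(s,g)=-\log V(s,g),\qquad h(s,g)=\min_\pi\mathbb E^\pi_s[T_g].$$
Myers et al. (2024) define the **successor distance** through a ratio of occupancies. They prove that it equals $d$ and is a quasimetric, possibly with infinite values. Under deterministic dynamics, $d=\tau h$.

> **Definition 1.** A **dataset** is a stationary process $x_t=(s_t,a_t)$, $t\ge0$, such that
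> $$\Pr(s_{t+1}=w\mid x_0,\dots,x_t)=P(w\mid x_t)$$
> and $\mu(x):=\Pr(x_0=x)>0$ for every $x\in X$. It has **coverage** $\rho$ if $\mu(x)\ge\rho$ for every $x$.

The actions may depend on the history and on hidden intentions. In particular, a mixture of policies, each run in its stationary regime, is a dataset as long as the policies jointly cover $X$.

> **Definition 2.** Let $K$ be independent of the dataset, with $\Pr(K=k)=(1-\gamma)\gamma^k$ for $k\ge0$. The **full law** is the law of $(s_0,a_0,s_K,a_K)$. The **triple law** is the law of $(s_0,a_0,s_K)$. A **triple learner** is any procedure whose inputs are $X$, $\gamma$ and the exact triple law.

A triple learner can simulate contrastive RL and goal-conditioned behavioral cloning with geometric relabeling. It can also simulate both variants of CMD with resampled goal actions, including policy extraction with behavioral cloning regularization. Methods that use one-step transitions are outside this class.

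Removing the term $K=0$ shows that the triple law carries the same information as $\mu$ together with
$$p(w\mid x)=(1-\gamma)\sum_{t\ge1}\gamma^{t-1}\Pr(s_t=w\mid x_0=x).$$

### 3.2 Keeping the goal action

We start with the easy case. Define the matrices
$$G(x,y)=\sum_{t\ge0}\gamma^t\Pr(x_0=x,\ x_t=y),\qquad D=\operatorname{diag}(\mu),\qquad J((s,a),w)=\mathbf 1\{s=w\}.$$
Thus $G$ is $H$ times the full law, and multiplying by $J$ sums out the goal action. Suppose the data come from one Markovian policy, with transition matrix $P^\beta$ on $X$. Then $G=D(I-\gamma P^\beta)^{-1}$, so $I-G^{-1}D=\gamma P^\beta$.

For other datasets this derivation is unavailable. Its conclusion about the environment nevertheless survives, provided we sum out the goal action *after* inverting.

> **Theorem 1.** For every dataset, $f^\top Gf\ge\frac12f^\top Df$ for all $f\in\mathbb R^X$. In particular $G$ is invertible, and
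> $$\gamma P=(I-G^{-1}D)\,J. \tag{1}$$
> The full law therefore determines $d$, $h$, and optimal policies for both.

The proof is in Appendix A. With coverage $\rho$, the inequality shows that the smallest singular value of $G$ is at least $\rho/2$. Substituting empirical frequencies into (1) therefore estimates $P$ to accuracy $\varepsilon$ from $\operatorname{poly}(H,1/\rho,1/\varepsilon)$ independent samples.

**A model-free form.** For any function $U$ on $S$, Theorem 1 says that the Bellman backup $Q=\gamma PU$ is the unique solution of
$$\mathbb E\big[U(s_K)-Q(s_K,a_K)\,\big|\,s_0,a_0\big]=(1-\gamma)\,U(s_0).$$
This equation uses neither consecutive states nor the delay $K$, but it evaluates $Q$ at the goal action.

**Markovian data as a special case.** For a single Markovian policy, the goal action at any delay $K\ge1$ can be regenerated from $s_K$ using $\mu$. The triple law then determines the full law, and resampling loses nothing.

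### 3.3 Discarding the goal action

From now on we assume $H\ge20$. A triple learner has **distortion** $C$ on a class of processes if its output $\hat d$ satisfies $\hat d\le d\le C\hat d$ for every process in the class and every dataset.

The first step carries weight $1-\gamma$ in $p$, so
$$P(w\mid x)\le H\,p(w\mid x). \tag{2}$$
This suggests treating every transition law that satisfies (2) as available. We use two versions of this idea.

- For deterministic dynamics, draw an edge $s\to w$ whenever $p(w\mid s,a)\ge1/H$ for some $a$. Let $\hat d_{\rm path}$ be $\tau$ times the shortest-path distance in this graph.
- For general dynamics, let an agent at $s$ choose an action $a$ and then any next-state distribution $q\le Hp(\cdot\mid s,a)$. Let $\hat d_{\rm opt}$ be the successor distance of this optimistic process.

Only the finitely many extreme choices of $q$ matter, so both estimates are quasimetrics. The following lemma limits how much the optimistic agent can gain.

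**Lemma 1.** *For every dataset, goal $g$, pair $x=(s,a)$, and $y>0$,*
$$\sum_{w:\,V(w,g)\ge y}p(w\mid x)\le\frac{V(s,g)}{\gamma y}.$$

> **Theorem 2.** Let $L=\lceil(\log H)/\tau\rceil$ and $L'=1+\log(4H)/\tau$.
>
> (a) On deterministic processes, $\hat d_{\rm path}$ has distortion $L$.
>
> (b) On all processes, $\hat d_{\rm opt}$ has distortion $L'$.
>
> (c) No triple learner has distortion below $L$, even on deterministic processes.

The proofs are in Appendix C. Both $L$ and $L'$ equal $(1+o(1))H\log H$ as $\gamma\to1$. Neither depends on the number of states, the number of actions, or the coverage. Parts (a) and (c) show that, under deterministic dynamics, thresholding and applying the triangle inequality is already optimal in the worst case.

## 4 Using contrastive samples for control

A good distance estimate need not tell us which action to take. We therefore let a triple learner output a goal-conditioned policy, which may be randomized and may use memory at test time. The learner has **stretch** $C$ if the expected time its policy takes from $s$ to $g$ is at most $C\,h(s,g)$ for all $s,g$. The expectation includes the learner's own randomness. By Theorem 1, the full law permits stretch $1$.

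### 4.1 Deterministic dynamics

Let $\mu(s)=\sum_a\mu(s,a)$, and let $\beta(a\mid s)=\mu(s,a)/\mu(s)$ be the behavioral cloning policy. For a goal $g$, let $\phi:S\to[0,1]$ be the unique solution of
$$\phi(g)=1,\qquad \phi(s)=\tfrac12\sum_{a,w}\beta(a\mid s)\,p(w\mid s,a)\,\phi(w)\quad(s\ne g).$$
Thus $-\log\phi$ is the successor distance to $g$, at discount $1/2$, of the chain that jumps from a state to its sampled future. Define
$$\pi(a\mid s,g)\ \propto\ \mu(s,a)\sum_wp(w\mid s,a)\,\phi(w), \tag{3}$$
with an arbitrary choice where all weights vanish. This is goal-conditioned behavioral cloning with an iterated, tabular form of the temporal augmentation of Ghugare et al. (2024). The next theorem shows that no triple learner does substantially better.

> **Theorem 3.** Consider deterministic processes and datasets with coverage $\rho$.
>
> (a) The policy (3) has stretch at most $2H\log(9H/\rho)$.
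>
> (b) If $\rho\le H^{-9}$, every triple learner has worst-case stretch at least $\frac1{70}H\log(1/\rho)$.

The proof is in Appendix D. In the lower bound, the goal is one step away, but the correct action has the same discounted future as several wrong ones. Recovering from a wrong action requires solving two smaller problems of the same kind.

### 4.2 Stochastic dynamics

Theorem 2 shows that stochasticity costs almost nothing when estimating distances. For control, it changes the dependence on coverage from logarithmic to linear.

> **Theorem 4.** Consider all processes and datasets with coverage $\rho$.
>
> (a) The policy $\beta$, which ignores the goal, has stretch at most $1/\rho$.
>
> (b) If $\rho\le1/24$, every triple learner has worst-case stretch at least $1/(70\rho)$, even on four states.
>
> (c) If $\rho\le1/24$, two four-state processes can share a triple law while their values of $h(s,g)$ differ by a factor of at least $1/(70\rho)$.

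The proof is in Appendix E. Part (c) gives a reason to prefer the successor distance to the expected hitting time as a learning target. Triples always determine $d$ up to a factor depending only on $\gamma$. No such factor exists for $h$.

## 5 Conclusion

The action at the goal drops out of the successor distance, yet on non-Markovian data it separates exact recovery from an unavoidable distortion of order $H\log H$. Without it, stitching remains possible in deterministic environments at a cost logarithmic in the coverage. In stochastic environments, the worst case is no better than that of plain imitation. A contrastive method that aims at optimal distances must therefore use more than triples, and retaining the goal action suffices.

**Limitations.** We assume finite state spaces and stationary data that cover every action. The lower bounds use specially designed behavior with finite memory, and typical datasets may be more informative. Our estimators are tabular, and we do not analyze neural training. The optimal distortion under stochastic dynamics is determined only to leading order.

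## References

- Asmussen, S. (2003). *Applied Probability and Queues*, 2nd ed. Springer.
- Batra, N. (2026). From optimal actions to world models: Identifiability of transition kernels in discounted MDPs. arXiv:2608.07301.
- Bortkiewicz, M., Pałucki, W., Ostaszewski, M., Eysenbach, B. (2025). Is temporal difference learning the gold standard for stitching in RL? arXiv:2510.21995.
- Brandfonbrener, D., Bietti, A., Buckman, J., Laroche, R., Bruna, J. (2022). When does return-conditioned supervised learning work for offline reinforcement learning? NeurIPS.
- Dayan, P. (1993). Improving generalization for temporal difference learning: The successor representation. *Neural Computation*.
- Eysenbach, B., Zhang, T., Levine, S., Salakhutdinov, R. (2022). Contrastive learning as goal-conditioned reinforcement learning. NeurIPS.
- Ghosh, D., et al. (2021). Learning to reach goals via iterated supervised learning. ICLR.
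- Ghugare, R., Geist, M., Berseth, G., Eysenbach, B. (2024). Closing the gap between TD learning and supervised learning: A generalisation point of view. ICLR.
- Kakade, S., Langford, J. (2002). Approximately optimal approximate reinforcement learning. ICML.
- Laroche, R., Tachet des Combes, R., Buckman, J. (2022). Non-Markovian policies occupancy measures. arXiv:2205.13950.
- Myers, V., Zheng, C., Dragan, A., Levine, S., Eysenbach, B. (2024). Learning temporal distances: Contrastive successor features can provide a metric structure for decision-making. ICML.
- Myers, V., Zheng, B. C., Eysenbach, B., Levine, S. (2025). Offline goal-conditioned reinforcement learning with quasimetric representations. NeurIPS.
- Paster, K., McIlraith, S., Ba, J. (2022). You can't count on luck: Why decision transformers and RvS fail in stochastic environments. NeurIPS.
- Tsitsiklis, J., Van Roy, B. (1997). An analysis of temporal-difference learning with function approximation. *IEEE Transactions on Automatic Control*.
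- Wang, T., Torralba, A., Isola, P., Zhang, A. (2023). Optimal goal-reaching reinforcement learning via quasimetric learning. ICML.
- Wiltzer, H., et al. (2024). A distributional analogue to the successor representation. ICML.

## A Proof of Theorem 1

Fix $f\in\mathbb R^X$ and let $Z_t=\sum_{k\ge0}\gamma^kf(x_{t+k})$. Squaring $\gamma Z_1=Z_0-f(x_0)$ gives
$$2f(x_0)Z_0=f(x_0)^2+Z_0^2-\gamma^2Z_1^2 .$$
By stationarity, $\mathbb EZ_1^2=\mathbb EZ_0^2$. Taking expectations,
$$2f^\top Gf=f^\top Df+(1-\gamma^2)\,\mathbb EZ_0^2\ \ge\ f^\top Df .$$
Since $\mu>0$, the matrix $G$ is invertible.

By Definition 1,
$$\sum_y\Pr(x_0=x,\ x_t=y)\,P(w\mid y)=\Pr(x_0=x,\ s_{t+1}=w).$$
Multiplying by $\gamma^{t+1}$ and summing over $t\ge0$ yields $\gamma GP=GJ-DJ$. Multiplying by $G^{-1}$ gives (1). ∎

## B Datasets built from cycles

Each lower bound concatenates independent, identically distributed cycles of finite mean length and takes the stationary version. We use the standard cycle formula for regenerative processes (Asmussen, 2003, Chapter VI), which gives two facts.

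- The frequency $\mu(x)$ is the expected number of uses of $x$ per cycle, divided by the expected cycle length.
- Given $x_0=x$, the future is the remainder of a cycle after a use of $x$, averaged over such uses, followed by independent cycles.

For an action taken at time $0$, we call $\mathbb E\sum_{t\ge1}\gamma^{t-1}\mathbf 1\{s_t=w\}$ the **occupancy** of $w$ after that action. It equals $Hp(w\mid x)$, so the occupancies sum to $H$.

**Lemma 2.** *Suppose all actions at a state $v$ have the same frequency and the same occupancies. Permuting their names, in both the dynamics and the dataset, leaves the triple law unchanged.*

*Proof.* The sequence of states does not change. The renaming therefore only permutes the pairs $(\mu(v,a),\,p(\cdot\mid v,a))$, which are all equal. ∎

## C Proofs of Lemma 1 and Theorem 2

### C.1 Proof of Lemma 1

Write $V=V(\cdot,g)$. For every pair $(s,a)$,
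$$\gamma\sum_wP(w\mid s,a)V(w)\le V(s).$$
This follows from Bellman's equation if $s\ne g$, and from $V\le1$ if $s=g$. Hence $\gamma^tV(s_t)$ is a nonnegative supermartingale under the dataset conditioned on $x_0=x$.

Let $\sigma$ be the first time $t\ge1$ with $V(s_t)\ge y$, with $\gamma^\infty=0$. Optional stopping gives $y\,\mathbb E\gamma^\sigma\le V(s)$. Therefore
$$\sum_{w:\,V(w)\ge y}p(w\mid x)\le(1-\gamma)\,\mathbb E\sum_{t\ge\sigma}\gamma^{t-1}=\mathbb E\gamma^{\sigma-1}\le\frac{V(s)}{\gamma y}.\qquad∎$$

### C.2 Proof of Theorem 2(a)

By (2), every true transition is an edge of the graph, so $\hat d_{\rm path}\le d$.

Conversely, suppose $p(w\mid s,a)\ge1-\gamma$ with $w\ne s$. Let $\ell=h(s,w)$, which is finite. A trajectory from $s$ cannot visit $w$ before time $\ell$. It also returns to $s$ infinitely often almost surely, by Poincaré recurrence for stationary processes. Thus
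$$1-\gamma\le p(w\mid s,a)<(1-\gamma)\sum_{t\ge\ell}\gamma^{t-1}=\gamma^{\ell-1}.$$
The largest integer $\ell$ with $\gamma^{\ell-1}>1-\gamma$ is $L$. Each edge can therefore be replaced by at most $L$ true transitions, which gives $d\le L\hat d_{\rm path}$. ∎

### C.3 Proof of Theorem 2(b)

By (2), the optimistic agent can use the true dynamics, so $\hat d_{\rm opt}\le d$.

For the converse, fix $g$, write $V=V(\cdot,g)$, and set $\theta=1/L'$. Let $q\le Hp(\cdot\mid s,a)$ be a probability distribution, and put $b=HV(s)/\gamma$. Lemma 1 gives $q(V\ge y)\le\min(1,b/y)$. Hence
$$\sum_wq(w)V(w)^\theta\le\int_0^\infty\theta y^{\theta-1}\min(1,b/y)\,dy=\frac{b^\theta}{1-\theta}.$$
We have $\gamma^{L'-1}=1/(4H)$. Since $L'\ge2$, we also have $(1-1/L')^{L'}\ge1/4$. Therefore
$$\left(\frac{\gamma\,(H/\gamma)^\theta}{1-\theta}\right)^{L'}=\frac{\gamma^{L'-1}H}{(1-1/L')^{L'}}\le1 .$$
It follows that $\gamma\sum_wq(w)V(w)^\theta\le V(s)^\theta$ for every choice available to the optimistic agent.

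So $\gamma^tV(s_t)^\theta$ is a supermartingale under every optimistic policy. As $V(g)=1$, optional stopping gives $\mathbb E_s\gamma^{T_g}\le V(s)^\theta$. Maximizing over policies and taking logarithms yields $\hat d_{\rm opt}\ge d/L'$. ∎

### C.4 Proof of Theorem 2(c)

Note that $L\ge3$. For $\sigma\in\{0,1\}$, define a deterministic process $M_\sigma$ on the states $o,v^0,v^1,u^0,u^1,z_1,\dots,z_{L-2}$ as follows.

- At $o$, action $b\in\{0,1\}$ leads to $v^b$.
- The only action at $v^b$ leads to $u^{b\oplus\sigma}$.
- At $u^0$ and $u^1$, the agent may wait or move to $z_1$.
- The states $z_1\to\dots\to z_{L-2}$ form a corridor. Its last state has three actions, leading to $u^0$, $u^1$ and $o$.

Then $d(v^0,u^0)$ equals $\tau$ in $M_0$ and $L\tau$ in $M_1$. It suffices to give the two processes the same triple law.

In each cycle, draw a fair bit $b$, put $c=b\oplus\sigma$, and follow
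$$o\to v^b\to u^c\to\text{corridor}\to u^{1-c}\ (\text{wait})\to\text{corridor}\to o .$$
At $u^{1-c}$, wait at each step independently with probability $\omega=(1-\gamma^{L-1})/\gamma$. This lies in $(0,1)$ because $\gamma^{L-1}>1-\gamma$. Every state-action pair is used with positive probability.

Measure time from the visit to $v^b$. Within the cycle, $u^c$ has occupancy $1$. The state $u^{1-c}$ is reached at time $L$ and has occupancy $\gamma^{L-1}/(1-\gamma\omega)=1$. The visits to the corridor and the return time to $o$ do not depend on $c$. So the occupancies after $v^b$ do not depend on $c$.

In both processes, each of $b$ and $c$ is a fair bit independent of the wait. Hence $\mu$ is the same in both, and so are the discounted state visits from a fresh start at $o$. It remains to compare $p(\cdot\mid x)$.

- If $x$ occurs at $u^c$ or later, the remainder of the cycle has the same conditional law in both processes.
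- If $x$ occurs at $o$ or $v^b$, the states up to $v^b$ agree, and the later occupancies agree by the previous paragraph.

Thus the triple laws coincide. ∎

## D Proof of Theorem 3

### D.1 The upper bound

Let $F(s,a)$ be the right side of (3), and let $F(s)=\sum_aF(s,a)$. Put $\nu(w)=\mu(w)\phi(w)$. The definition of $\phi$ gives $F(w)=2\nu(w)$ for $w\ne g$.

Define $\Phi_t=(1-\gamma)\sum_{k\ge1}\gamma^{k-1}\phi(s_{t+k})$. Then
$$F(x)=\mathbb E[\mathbf 1\{x_0=x\}\Phi_0],\qquad \Phi_0=(1-\gamma)\phi(s_1)+\gamma\Phi_1 .$$
By determinism, $s_1=w$ exactly when $x_0$ is a pair leading to $w$. Stationarity then gives, for $w\ne g$,
$$\sum_{x\to w}F(x)=\mathbb E[\mathbf 1\{s_1=w\}\Phi_0]=(1-\gamma)\nu(w)+\gamma F(w)=\lambda F(w),\qquad\lambda=1-\frac1{2H}.$$

Let $\Pi$ be the transition matrix of the policy (3), restricted to $S\setminus\{g\}$. The last display implies $\nu\Pi\le\lambda\nu$. Iterating, and using $\sum_w\nu(w)\le1$, we get
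$$\nu(s)\,\Pr\nolimits^\pi_s(T_g>t)\le\lambda^t .$$
If $\nu(s)>0$, summing $\min(1,\lambda^t/\nu(s))$ over $t\ge0$ gives
$$\mathbb E^\pi_sT_g\le2H\log\frac1{\nu(s)}+3H .$$

Suppose $1\le k=h(s,g)<\infty$, and let $(s_i,a_i)_{i<k}$ be a shortest path. By (2),
$$\phi(s_i)\ge\frac{\beta(a_i\mid s_i)}{2H}\,\phi(s_{i+1}).$$
Also $\mu(s_0)\beta(a_0\mid s_0)\ge\rho$ and $\beta(a_i\mid s_i)\ge\rho$. Hence $\nu(s)\ge(\rho/2H)^k$. Since $2e^{3/2}<9$, we conclude that $\mathbb E^\pi_sT_g\le2Hk\log(9H/\rho)$. ∎

### D.2 The lower bound

**The process.** A *module of depth $j$* consists of an entry $v$, two landing states $u^+$ and $u^-$, and a corridor ending in a state $z$.

- The entry has $A_j=2^{j+2}$ actions. One *right* action leads to $u^+$. The *wrong* actions lead to $u^-$.
- Each landing state has the actions *wait*, *enter* the corridor, and *quit*.
- The state $z$ has two actions, leading to $u^+$ and $u^-$.

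For $j=0$, the corridor is a directed path of $\lfloor H\rfloor$ states. For $j\ge1$, it consists of two child modules of depth $j-1$ followed by $z$, and it begins at the first child's entry. Each child's $u^+$ has an extra action, *proceed*. From the first child it leads to the second child's entry, and from the second child it leads to $z$.

The *fast crossing* of a corridor is the path itself if $j=0$. Otherwise it is $v_1,u_1^+,v_2,u_2^+,z$, where the subscripts denote the children. If the fast crossing has $r$ states, put $\eta=\gamma^{r+1}$. Since $r\le H$ and $H\ge20$,
$$\tfrac13<0.95^{21}\le\eta\le\gamma .$$

Take a root module of depth $n$. Its number of states $N$ is at most $2^n(H+7)\le2^{n+1}H$. Quitting leads through a directed path of $N$ further states to a hub, which has one action leading to each module's entry. The start is the root's entry and the goal is the root's $u^+$, so $h=1$.

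**The dataset.** An *episode* starts at an entry and ends by quitting. We will build a finite measure on episodes. A cycle starts at the hub, follows an episode drawn from the normalized measure, and returns to the hub.

Process the modules in preorder: a parent, then its first child's subtree, then its second child's subtree. We maintain three properties of every episode.

1. It visits entries in strictly increasing order.
2. At every entry except its first, it takes the right action and then proceeds.
3. It repeats no state, apart from one possible wait just before quitting.

Suppose we are processing a module with entry $v$. Let $\alpha$ be the total weight of existing episodes through $v$. All of them started earlier, so they take the right action and proceed. Let $\Xi$ be the distribution of their continuations after $u^+$. Set
$$\epsilon=\eta/4,\qquad B=\alpha/\epsilon .$$
At the root, where no episodes exist yet, set $\epsilon=0$ and $B=1$ instead. Add the following episodes, all starting at $v$.

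| Action | Weight | Continuation |
|---|---|---|
| right | $(1-\epsilon)B$ | $u^+$, fast crossing, $u^-$, wait, quit |
| each wrong | $\epsilon B$ | $u^-$, quit |
| each wrong | $(\epsilon/\eta)B$ | $u^-$, fast crossing, $u^+$, a continuation drawn from $\Xi$ |
| each wrong | $(1-\epsilon-\epsilon/\eta)B$ | $u^-$, fast crossing, $u^+$, wait, quit |

A wait at $u^\pm$ continues at each step with probability $\omega^\pm$. We choose these so that the discounted durations $\Omega^\pm=1/(1-\gamma\omega^\pm)$ are
$$\Omega^-=\frac1{(1-\epsilon)\eta},\qquad \Omega^+=\frac{1-\epsilon}{(1-\epsilon-\epsilon/\eta)\eta}.$$
Both lie in $[1/\eta,6]$. Hence $\omega^\pm=(1-1/\Omega^\pm)/\gamma$ lies in $[1/H,0.9]$.

By property 1, a continuation from $\Xi$ cannot re-enter the current module. Its entries therefore come after the module's whole subtree, and the three properties are preserved. The first row of the table sends weight at least $3B/4$ through both children. By induction, every non-root module has $\alpha\ge3/4$, and every module has $B\ge1$.

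**The actions are indistinguishable.** Every action at $v$ now has total weight $B$. Episodes added later never visit $v$. The within-episode occupancies after the action are as follows, where $m_\Xi$ is the occupancy of a continuation from $\Xi$ that starts at time $2$.

| | After the right action | After a wrong action |
|---|---|---|
| $u^+$ | $1$ | $\epsilon+(1-\epsilon-\epsilon/\eta)\eta\,\Omega^+=1$ |
| $u^-$ | $(1-\epsilon)\eta\,\Omega^-=1$ | $1$ |
| $i$-th state of the fast crossing | $(1-\epsilon)\gamma^i$ | $(1-\epsilon)\gamma^i$ |
| states outside the module | $\epsilon\,m_\Xi$ | $(\epsilon/\eta)\,\eta\,m_\Xi$ |

The columns agree. What follows an episode is independent of it, so it contributes a scalar multiple of one fixed occupancy vector. The scalar is the same for all actions, because occupancies sum to $H$. By Lemma 2, we may permute the action names at every entry without changing the triple law.

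**Coverage.** Each state-action pair is used with total weight at least $1/(2H)$. Indeed, the wait actions receive at least $\omega^\pm/2$, and all other pairs receive at least $1/2$. By property 3, the mean cycle length is at most $(N+10)+N+1\le3N$.

Processing a non-root module of depth $j$ adds weight at most $A_jB\le12A_j\alpha$. It therefore multiplies the total weight by at most $13A_j$. The root creates weight $A_n$. So the final weight $W$ satisfies
$$\log W\le\sum_{j=0}^n2^{n-j}\log(13\cdot2^{j+2})\le2^{n+1}\log104\le10\cdot2^n .$$
Thus $\mu(x)\ge1/(6HNW)$ for every $x$, and
$$\log\frac1{\mu(x)}\le2\log H+13\cdot2^n. \tag{4}$$

**Travel time.** Choose the action names at all entries independently and uniformly. The triple law is unchanged, so the learner's policy is independent of these choices.

We may assume that the policy never quits. Quitting costs more than $N$ further steps. In contrast, the following rule never repeats a state and reaches the goal in at most $N$ steps: take any action at an entry, enter at $u^-$, move to $u^+$ at $z$, and proceed at $u^+$.

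Let $t_j$ be the infimum, over policies that never quit, of the expected time from the entry of a depth-$j$ module to its $u^+$. On first arriving at an entry, the agent's history is independent of all action names inside that module. It therefore takes a wrong action with probability $1-2^{-j-2}$. It must then traverse the corridor, which for $j\ge1$ contains two unvisited children. Hence
$$t_0\ge\tfrac34H,\qquad t_j\ge2(1-2^{-j-2})\,t_{j-1}.$$
Since $\prod_{j\ge0}(1-2^{-j-2})\ge1/2$, we get $t_n\ge2^{n-1}H$. Some fixed choice of names therefore forces stretch at least $2^{n-1}H$.

Finally, take the largest $n$ for which the right side of (4) is at most $\log(1/\rho)$. Because $\rho\le H^{-9}$,
$$\log(1/\rho)-2\log H\ge\tfrac79\log(1/\rho)>13,$$
so such an $n\ge0$ exists. Maximality gives $26\cdot2^n>\frac79\log(1/\rho)$, and hence $2^{n-1}>\frac1{70}\log(1/\rho)$. ∎

## E Proof of Theorem 4

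**Part (a).** Stationarity gives $\mu(w)=\sum_x\mu(x)P(w\mid x)$, so $\mu$ is also stationary under $\beta$. Since $\mu>0$, all states are recurrent under $\beta$, and each communicating class is closed under all actions. If $h(s,g)<\infty$, then $s$ and $g$ lie in one class. On that class, $h^\beta(w)=\mathbb E^\beta_wT_g$ is finite.

Fix a pair $x=(w,a)$ in the class. Starting from $w$ under $\beta$, let $\sigma$ be the first time at which $x$ is used. A return from $x$ to $x$ consists of a return to $w$, which takes at least one step, followed by a copy of $\sigma$. By Kac's formula, the mean return time to $x$ is at most $1/\mu(x)$. So $1+\mathbb E\sigma\le1/\rho$, and
$$h^\beta(w)\le\frac1\rho+\sum_{w'}P(w'\mid w,a)\,h^\beta(w').$$
Iterating along a policy that attains $h(s,g)$, until it reaches $g$, gives $h^\beta(s)\le h(s,g)/\rho$.

**Part (b).** Put $B=1/(4\rho)-3$, so that $B\ge1/(8\rho)\ge3$. The states are a start $s$, a landing state $u$, the goal $g$, and a pit $z$.

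- At $s$, the *right* action leads to $u$. The *wrong* action leads to $z$ with probability $\gamma/2$, and to $u$ otherwise.
- At $u$, the agent may go to $g$, wait, or go to $z$.
- From $g$, the process returns to $s$.
- From $z$, it returns to $s$ with probability $1/B$, and otherwise stays.

Thus $h(s,g)=2$.

The behavior tosses a fair coin at $s$. At each step in $u$, it goes to $g$ with probability $1/2$. Otherwise, it goes to $z$ if its last action at $s$ was right, and waits if that action was wrong. A cycle from $s$ has mean length at most $B+3$ and uses each pair at least $1/4$ times in expectation. The dataset therefore has coverage $\rho$.

Giving weight $\gamma^{t-1}$ to time $t$, we obtain the following within one cycle.

| | Visits to $u$ | Arrival at $g$ | Arrival at $z$ |
|---|---|---|---|
| After the right action | $1$ | $\gamma/2$ | $\gamma/2$ |
| After the wrong action | $(1-\gamma/2)\sum_{i\ge0}(\gamma/2)^i=1$ | $\gamma/2$ | $\gamma/2$ |

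After arrival at $g$ or $z$, the future does not depend on the action taken at $s$. By Lemma 2, swapping the names of the two actions preserves the triple law.

Under one of the two namings, the learner's first action is wrong with probability at least $1/2$. The agent then enters the pit with overall probability at least $\gamma/4$, and it stays there for $B$ steps on average. Its stretch is at least
$$\frac{\gamma B}{8}\ge\frac{\gamma}{64\rho}\ge\frac1{70\rho}.$$

**Part (c).** In the dataset of part (b), replace each recorded action at $s$ by an independent fair coin, and keep everything else. The two actions had equal frequencies and occupancies, so the triple law does not change.

The original coin is now hidden, and it is fresh at every visit to $s$. The new dataset is therefore consistent with the process in which both actions at $s$ lead to $z$ with probability $\gamma/4$, and to $u$ otherwise. In that process $h(s,g)\ge\gamma B/4$, compared with $h(s,g)=2$ in the original. The ratio is at least $\gamma B/8\ge1/(70\rho)$. ∎
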